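# The Minimax Regret of Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed at $n$ points in Gaussian white noise, and an estimator is compared with the best member of a given class of diagonal linear estimators. For every such class we bound the attainable excess risk by a localized chi-squared width. The bound holds for all signals, needs no entropy condition, and is quadratic in the error of an independent variance estimator. For every closed convex class containing the constants, it equals the minimax excess risk up to universal factors. This sharpens the risk bound of Beran and Dümbgen (1998). When the variance is known, a positive solution of a Schrödinger equation yields an estimator that attains the bound. Selecting or averaging the candidates does not suffice: for one convex class all such procedures have excess risk of order at least $n^{-2/3}$, while the minimax order is $n^{-1}$.

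*AMS 2020 subject classifications.* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases.* Aggregation, convex order, limited translation, modulation estimator, oracle inequality, principal eigenvalue, unbiased risk estimation.

## 1 Introduction

Let $T=\{1,\dots,n\}$ and suppose that we observe $X=\xi+\sigma Z$, where $\xi\in\mathbf R^T$ is unknown and $Z$ has independent standard normal components. Products and powers of functions on $T$ are taken componentwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{ave}(g):=n^{-1}\sum_i g_i$. An estimator $\hat\xi$ has risk
$$\rho(\hat\xi,\xi,\sigma^2):=\mathbb E\,\mathrm{ave}[(\hat\xi-\xi)^2].$$
The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

A *modulator* $f\in[0,1]^T$ defines the linear estimator $fX$, whose risk is
$$R(f,\xi,\sigma^2):=\mathrm{ave}[\sigma^2f^2+\xi^2(1-f)^2].$$
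Given a nonempty closed class $\mathcal F\subset[0,1]^T$, the *regret* of $\hat\xi$ is
$$\mathrm{Reg}(\hat\xi,\xi,\sigma^2):=\rho(\hat\xi,\xi,\sigma^2)-\min_{f\in\mathcal F}R(f,\xi,\sigma^2).$$

Beran and Dümbgen (1998) study the modulation estimator $\hat fX$, where $\hat f$ minimizes
$$\hat R_C(f):=\mathrm{ave}[\hat\sigma^2f^2+(X^2-\hat\sigma^2)(1-f)^2]$$
over $\mathcal F$ and $\hat\sigma^2$ estimates $\sigma^2$. When $0\in\mathcal F$, their Theorem 2.1 gives
$$\mathrm{Reg}(\hat fX,\xi,\sigma^2)\le C\Big(J(\mathcal F)\frac{\sigma^2+\sigma\sqrt{\mathrm{ave}(\xi^2)}}{\sqrt n}+\mathbb E|\hat\sigma^2-\sigma^2|\Big).\tag{1.1}$$
Here $J(\mathcal F):=\int_0^1\sqrt{\log N(u,\mathcal F)}\,du$, and $N(u,\mathcal F)$ is the largest $u$-covering number of $\mathcal F$ in $L^2(Q)$ over all probability measures $Q$ on $T$. Their standing assumption is that
$$\mathcal F\text{ is closed, convex, and contains the constant modulators.}\tag{1.2}$$

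This paper finds the smallest possible regret for every class satisfying (1.2). Suppose that $m\hat\sigma^2/\sigma^2$ is independent of $X$ and chi-squared with $m$ degrees of freedom, as in a linear model. Then, up to universal factors,
$$\inf_{\hat\xi}\ \sup_{\xi,\sigma}\ \frac{\mathrm{Reg}(\hat\xi,\xi,\sigma^2)}{\sigma^2}\ \asymp\ \frac1n\sup_{f_o\in\mathcal F}\mathbb E\sup_{f\in\mathcal F}\Big(\langle Z^2-1,f-f_o\rangle-\|f-f_o\|^2\Big)+\frac1m .\tag{1.3}$$

Section 2 states the upper bound, which is valid without (1.2), and relates it to the literature. It also describes an estimator for known variance and evaluates the bound in examples. Section 3 gives the matching lower bound. It shows as well that estimators of the form $\hat fX$ with $\hat f\in\mathcal F$ cannot attain (1.3) in general, however $\hat f$ is chosen. Proofs are collected in Section 4.

## 2 Regret bounds

We review what is known beyond (1.1) before introducing the complexity that replaces $J(\mathcal F)$.

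REMARK A. For $M$ candidates, exponential weighting and $Q$-aggregation achieve regret $C\sigma^2n^{-1}\log M$; see Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018). For the totally ordered classes of Kneip (1994), Bellec and Yang (2020) obtain $C\sigma^2/n$. Peng (2026) finds the optimal rate for the convex hull of $M$ affine estimators and shows that minimizing Mallows' criterion attains it. Optimality there refers to the least favorable collection of $M$ candidates, and for large $M$ the signal is assumed bounded. Several of these results cover nondiagonal estimators and hold with high probability. Our results concern diagonal estimators and expected loss, and they give the optimal order for each individual class satisfying (1.2).

REMARK B. Ghosh, Ignatiadis, Koehler and Lee (2025) use localization to derive fast rates for minimizers of Stein's unbiased risk estimate over nonparametric classes of shrinkage rules, including the case of fixed means. Thus rates faster than $n^{-1/2}$ are not new in themselves. However, when applied to a convex class $\mathcal F$, risk minimization and the procedures in Remark A all return $\hat fX$ with $\hat f\in\mathcal F$. By Theorem 3.3, no refinement of their analysis can give the bounds below.

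Put $W:=Z^2-1$. For $f_o\in\mathcal F$ define
$$\Lambda(\mathcal F,f_o):=\sup_{0<s\le1}\mathbb E\sup_{f\in\mathcal F}\Big(s\langle W,f-f_o\rangle-s^2\|f-f_o\|^2\Big),\qquad \Lambda(\mathcal F):=\sup_{f_o\in\mathcal F}\Lambda(\mathcal F,f_o).$$
For convex $\mathcal F$ the supremum over $s$ is attained at $s=1$. This is an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015), with centered chi-squared multipliers in place of random signs. We will see that
$$\Lambda(\mathcal F)\le n/2\qquad\text{and}\qquad\Lambda(\mathcal F)\le CJ(\mathcal F)\sqrt n.\tag{2.1}$$
Errors in the variance are measured by
$$d(a,b):=\frac{(a-b)^2}{a+b}\le\min\Big\{|a-b|,\frac{(a-b)^2}{b}\Big\}\qquad(a,b>0).$$

**THEOREM 2.1** *For every nonempty closed $\mathcal F\subset[0,1]^T$ there is a measurable map $\delta:\mathbf R^T\to\mathbf R^T$ with the following property. If $\hat\sigma>0$ is independent of $X$, then $\hat\xi:=\hat\sigma\,\delta(X/\hat\sigma)$ satisfies, for all $\xi\in\mathbf R^T$ and $\sigma>0$,*
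$$\rho(\hat\xi,\xi,\sigma^2)\le\inf_{f\in\mathcal F}\Big(R(f,\xi,\sigma^2)+C\sigma^2\frac{\Lambda(\mathcal F,f)}n\Big)+C\,\mathbb E\,d(\hat\sigma^2,\sigma^2).$$
*In particular, $\mathrm{Reg}(\hat\xi,\xi,\sigma^2)\le C[\sigma^2\Lambda(\mathcal F)/n+\mathbb E\,d(\hat\sigma^2,\sigma^2)]$.*

By (2.1), this remainder is never of larger order than the one in (1.1). It does not grow with the signal, and it involves only the complexity of $\mathcal F$ around the competing modulator.

Two differences in scope should be noted. Beran and Dümbgen allow $\hat\sigma$ to depend on $X$ in their Theorem 2.1, whereas we assume independence, as they do for confidence sets. Their theorem also bounds absolute deviations of losses and estimated risks, whereas ours bounds the risk from above.

The map $\delta$ comes from a minimax argument. For known variance an estimator can be described directly. Let
$$V(x):=\max_{f\in\mathcal F}\sum_i\big[2(1-f_i)-(1-f_i)^2x_i^2\big],$$
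so that $\hat R_C(\hat f)=\sigma^2[1-V(X/\sigma)/n]$ when $\hat\sigma=\sigma$. The top of the spectrum of the operator $4\Delta+V$ is
$$\lambda(\mathcal F):=\sup\Big\{\int\big(V\psi^2-4\|\nabla\psi\|^2\big)\,dx:\ \psi\in C_c^\infty(\mathbf R^T),\ \int\psi^2\,dx=1\Big\}.$$

**THEOREM 2.2** *For every nonempty closed $\mathcal F\subset[0,1]^T$,*
$$\lambda(\mathcal F)\le C\Lambda(\mathcal F),$$
*and the equation $4\Delta\psi+V\psi=\lambda(\mathcal F)\psi$ has a positive solution $\psi\in C^2(\mathbf R^T)$. Let $\hat\sigma=\sigma$. For any such solution, $\hat\xi_\psi:=X+2\sigma(\nabla\log\psi)(X/\sigma)$ satisfies*
$$\rho(\hat\xi_\psi,\xi,\sigma^2)=\mathbb E\,\hat R_C(\hat f)+\sigma^2\lambda(\mathcal F)/n\qquad\text{for all }\xi\in\mathbf R^T.$$
*Consequently $\mathrm{Reg}(\hat\xi_\psi,\xi,\sigma^2)\le C\sigma^2\Lambda(\mathcal F)/n$.*

Thus the minimized risk estimate, plus a constant, is exactly unbiased for the risk of $\hat\xi_\psi$. We do not know an efficient algorithm for either estimator when $\mathcal F$ is arbitrary.

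REMARK C. The formula for the risk in terms of $\Delta\psi/\psi$ is due to Stein (1981), and principal eigenvalues appear in Bickel's (1981) work on bounded normal means. The main task here is the dimension-free bound on $\lambda(\mathcal F)$. Its proof uses the limited translation rules of Efron and Morris (1971), one coordinate at a time. This is related to the superadditivity of Fisher information (Carlen 1991) and to the dual analysis of sequential prediction (Abernethy, Agarwal, Bartlett and Rakhlin 2009). We reveal the coordinates in random order and give more weight to the later ones. Increasing weights are used to remove logarithmic factors in stochastic optimization by Lacoste-Julien, Schmidt and Bach (2012).

The claims in the following examples are verified in Section 4.2.

EXAMPLE 1 (Finite and finite-dimensional classes). A finite class has $\Lambda(\mathcal F)\le4\log\#\mathcal F$. A class of affine dimension $p$ has $\Lambda(\mathcal F)\le p/2$. If $\mathcal F$ consists of all modulators that are constant on each of $p$ blocks partitioning $T$, then $p/36\le\Lambda(\mathcal F)\le p/2$.

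EXAMPLE 2 (Ordered smoothers). If $\mathcal F$ is totally ordered componentwise, then $\Lambda(\mathcal F)\le C$. This recovers the order of the risk bound of Bellec and Yang (2020).

EXAMPLE 3 (Polynomial entropy). Suppose that $\log N(u,\mathcal F)\le Ku^{-\alpha}$ for all $u>0$, where $0<\alpha<2$. Then
$$\Lambda(\mathcal F)/n\le C_\alpha(K/n)^{2/(2+\alpha)},$$
with $C_\alpha$ depending only on $\alpha$. The corresponding rate from (1.1) is $(K/n)^{1/2}$.

EXAMPLE 4 (Quasi-orders). Let $\mathcal F$ consist of the modulators that are nonincreasing for a quasi-order on $T$, and let $N_\preceq$ be the least number of chains covering $T$. Then
$$N_\preceq/36\le\Lambda(\mathcal F)\le CN_\preceq^{2/3}n^{1/3}.$$
In view of Theorem 3.1 below, the maximal regret can be made to vanish if and only if $N_\preceq=o(n)$. Beran and Dümbgen note that their theory does not cover the full binary tree, where $N_\preceq>n/2$. No estimator succeeds for that class.

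EXAMPLE 5 (Bounded variation). Let $\mathcal F$ consist of the modulators with $\sum_{i\ge2}|f_i-f_{i-1}|\le M$, where $1\le M\le n$. Then $\Lambda(\mathcal F)/n\asymp(M/n)^{2/3}$, whereas (1.1) yields $(M/n)^{1/2}$.

## 3 Lower bounds

Estimators in this section may be randomized. The first result shows that $\Lambda(\mathcal F)$ cannot be replaced by anything of smaller order, for any class satisfying (1.2).

**THEOREM 3.1** *Assume (1.2) and let $\sigma$ be known. Every estimator $\hat\xi$ satisfies*
$$\sup_\xi\mathrm{Reg}(\hat\xi,\xi,\sigma^2)\ge\frac{\sigma^2\Lambda(\mathcal F)}{64\,n}.$$
*With 128 in place of 64, the supremum may be restricted to $\mathrm{ave}(\xi^2)\le K_o\sigma^2$, where $K_o$ is a universal constant.*

For known variance and under (1.2), the condition $\Lambda(\mathcal F_n)=o(n)$ is therefore necessary and sufficient for uniformly vanishing regret. Moreover, any regret bound that some method achieves on the ball $\mathrm{ave}(\xi^2)\le K_o\sigma^2$ is achieved by $\hat\xi_\psi$ on all of $\mathbf R^T$, up to a universal factor. The next result adds the cost of estimating the variance and establishes (1.3).

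**THEOREM 3.2** *Assume (1.2). Let $\hat\sigma^2$ be independent of $X$ with $m\hat\sigma^2/\sigma^2\sim\chi^2_m$, where $m\ge1$. Then*
$$c\Big(\frac{\Lambda(\mathcal F)}n+\frac1m\Big)\le\inf_{\hat\xi}\sup_{\xi,\sigma}\frac{\mathrm{Reg}(\hat\xi,\xi,\sigma^2)}{\sigma^2}\le C\Big(\frac{\Lambda(\mathcal F)}n+\frac1m\Big),$$
*the infimum being over all estimators based on $(X,\hat\sigma^2)$.*

One might expect that convexity makes it unnecessary to leave the class of candidates. This is false, even for bounded signals.

**THEOREM 3.3** *Let $\sigma$ be known. For all sufficiently large $n$ there is a class $\mathcal F$ satisfying (1.2) and $\Lambda(\mathcal F)\le2$ such that every data-dependent choice $\check f\in\mathcal F$ has*
$$\sup_{\mathrm{ave}(\xi^2)\le3\sigma^2}\mathrm{Reg}(\check fX,\xi,\sigma^2)\ge\frac{\sigma^2}{40}\,n^{-2/3}.$$
*For the same class, $\sup_\xi\mathrm{Reg}(\hat\xi_\psi,\xi,\sigma^2)\le C\sigma^2/n$.*

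## 4 Proofs

### 4.1 Auxiliary results

Write $Y\le_{cx}Y'$ if $\mathbb E\Phi(Y)\le\mathbb E\Phi(Y')$ for all convex Lipschitz functions $\Phi$. For centered variables this is equivalent to $\mathbb E(Y-t)^+\le\mathbb E(Y'-t)^+$ for all real $t$ (Shaked and Shanthikumar 2007, Section 3.A). We will meet random variables $\phi$ such that
$$\phi\ge0\quad\text{and}\quad\mathbb P\{\phi>6k\}\le2^{-k}\quad\text{for }k=0,1,2,\dots\tag{4.1}$$

**LEMMA 4.1** *There is a universal $A\ge1$ such that (4.1) implies $\phi-\mathbb E\phi\le_{cx}AW_1$.*

**Proof.** Put $Y:=\phi-\mathbb E\phi$. By (4.1), $\mathbb E\phi\le12$ and $\mathbb P\{\phi>y\}\le2e^{-y/9}$. For $t\ge0$ it follows that $\mathbb E(Y-t)^+\le18e^{-t/9}$, while
$$\mathbb E(AW_1-t)^+\ge A\,\mathbb P\{Z_1^2>2+t/A\}\ge cAe^{-t/A}.$$
The required inequality thus holds for all $t\ge0$ once $A$ is large.

For $t<0$ we may compare $\mathbb E(t-Y)^+$ with $\mathbb E(t-AW_1)^+$ instead, since both variables are centered. The former vanishes if $t\le-12$. If $-12<t<0$, it is at most 12, and the latter is at least $\mathbb E(-12-AW_1)^+$, which exceeds 12 for large $A$. □

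**LEMMA 4.2** *Let $(\eta_i)_{i\in T}$ be a martingale difference sequence in some fixed ordering of $T$. Suppose that one of the following holds.*

*(a) Given the past, each $\eta_i$ is distributed as $\phi-\mathbb E\phi$ for some $\phi$ satisfying (4.1), and $q(y):=2y$.*

*(b) $|\eta_i|\le1$ for all $i$, and $q(y):=(1-y)^2$.*

*Then, for $f_o\in\mathcal F$ and $0<\gamma\le1$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_i\eta_i[q(f_i)-q(f_{o,i})]-\gamma\|f-f_o\|^2\Big)\le\frac{4A^2}\gamma\Lambda(\mathcal F,f_o).$$

**Proof.** The supremum is a convex Lipschitz function of $\eta$. In case (a), apply Lemma 4.1 conditionally, starting with the last coordinate, to replace the $\eta_i$ by independent variables $AW_i$. This gives the upper bound
$$\mathbb E\sup_{f\in\mathcal F}\big(2A\langle W,f-f_o\rangle-\gamma\|f-f_o\|^2\big).\tag{4.2}$$
Taking $s=\gamma/(2A)$ in the definition of $\Lambda(\mathcal F,f_o)$ proves the claim.

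In case (b), replace the $\eta_i$ in the same way by independent random signs $\epsilon_i$. Next we use the contraction argument of Ledoux and Talagrand (1991, Section 4.2). For any bounded function $H$ on $\mathcal F$,
$$2\,\mathbb E\sup_f[\epsilon_iq(f_i)+H(f)]=\sup_{f,f'}[q(f_i)-q(f'_i)+H(f)+H(f')]\le2\,\mathbb E\sup_f[2\epsilon_if_i+H(f)],$$
because $q$ is 2-Lipschitz on $[0,1]$ and $f,f'$ may be interchanged. Hence $q(y)$ may be replaced by $2y$, one coordinate at a time; the terms $\epsilon_iq(f_{o,i})$ have mean zero and play no role. Since $1+\epsilon_i$ satisfies (4.1), we arrive again at (4.2). □

For $a\in[0,\infty]$ and $b\in[0,2]$, call $g(y):=b\max\{-a,\min\{y,a\}\}$ a *clipped function*. We use the version $g'(y):=b\,1\{|y|\le a\}$ of its derivative. Put $\theta(y):=\min\{y^2,1\}$. The next lemma removes all dependence on the size of the signal: whatever the tails of $Y$, a suitable clipping leaves only a multiplier with exponential tails.

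**LEMMA 4.3** *Let $Y,h,v$ be jointly distributed random variables with $\mathbb EY^2<\infty$, $0\le h\le1$, and $v$ positive and bounded. There are a clipped function $g$ and a function $\phi$ such that $\phi(Y)$ satisfies (4.1) and*
$$\begin{aligned}&\mathbb E\big[g(Y)^2-2vg'(Y)-h^2Y^2+2vh\big]\\&\qquad\le-2\,\mathrm{Cov}(h,\phi(Y))-\mathrm{Cov}(h^2,\theta(Y))-\tfrac1{16}\mathrm{Var}(h)+128\,\mathbb E\,d(v,1).\end{aligned}$$

**Proof.** We omit the argument $Y$. Let $D:=\mathbb E[g^2-2g'-h^2Y^2+2h]$. The left side of the assertion equals $D+2\,\mathbb E[(v-1)(h-g')]$. For $|y|\le2$,
$$2(v-1)y\le y^2/32+128\,d(v,1).$$
Indeed, $(v-1)^2\le4d(v,1)$ if $v\le3$, and $v-1\le2d(v,1)$ if $v>3$. As $|h-g'|\le2$, it suffices to achieve
$$D\le-2\,\mathrm{Cov}(h,\phi)-\mathrm{Cov}(h^2,\theta)-\tfrac1{16}\mathrm{Var}(h)-\tfrac1{32}\mathbb E(h-g')^2.\tag{4.3}$$

Suppose first that $\mathbb E\theta<1/8$. Take $a=1$, $b=2$ and $\phi=0$. Then
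$$\mathbb E[g^2-2g']\le4\,\mathbb E\theta-4(1-\mathbb E\theta)\le-3,\qquad\mathbb E[2h-h^2Y^2]\le2-\mathrm{Cov}(h^2,\theta).$$
So $D\le-1-\mathrm{Cov}(h^2,\theta)$. This implies (4.3), because $\mathrm{Var}(h)\le1/4$ and $|h-g'|\le2$.

Now suppose that $\mathbb E\theta\ge1/8$, and take $b:=\mathbb Eh$. If $b=0$, then $g=\phi=0$ will do. Otherwise put $p_k:=\mathbb P\{bY^2>6k\}$ and let $\kappa$ be the least integer $k\ge0$ with $p_{k+1}\ge p_k/2$. If there is none, put $\kappa:=\infty$ and $p_\infty:=0$. Define
$$a^2:=6\kappa/b,\qquad Y_*^2:=\min\{Y^2,6(\kappa+1)/b\},\qquad\phi:=b(Y_*^2-\theta)\ge0.$$
For $k\le\kappa$ we have $\mathbb P\{\phi>6k\}\le p_k\le2^{-k}$, and for $k>\kappa$ this probability is zero. Thus (4.1) holds. Further,
$$\mathbb Eg^2\le b^2\,\mathbb EY_*^2-6bp_{\kappa+1}\le b^2\,\mathbb EY_*^2-3bp_\kappa,\qquad\mathbb Eg'=b(1-p_\kappa).$$
Since $Y^2\ge Y_*^2$, we obtain $D\le-\mathbb E[(h^2-b^2)Y_*^2]-bp_\kappa$. From $h^2-b^2\ge2b(h-b)$ it follows that
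$$(h^2-b^2)Y_*^2\ge(h^2-b^2)\theta+2(h-b)\phi .$$
Also $\mathbb E[(h^2-b^2)\theta]=\mathrm{Cov}(h^2,\theta)+\mathrm{Var}(h)\,\mathbb E\theta$. Therefore
$$D\le-2\,\mathrm{Cov}(h,\phi)-\mathrm{Cov}(h^2,\theta)-\tfrac18\mathrm{Var}(h)-bp_\kappa .$$
Together with $\mathbb E(h-g')^2\le2\,\mathrm{Var}(h)+2b^2p_\kappa$, this gives (4.3). □

The following lemma is the main step for both theorems of Section 2. In it, $X$ need not be Gaussian and its components may be dependent.

**LEMMA 4.4** *Let $(X,F,v)$ be jointly distributed, where $X\in\mathbf R^T$, $\mathbb E\|X\|^2<\infty$, and $(F,v)$ takes finitely many values in $\mathcal F\times(0,\infty)$. Put $h:=1-F$. There is a measurable $g:\mathbf R^T\to\mathbf R^T$, with $g_i$ being 2-Lipschitz in $x_i$ and $|g_i(x)|\le2|x_i|$, such that*
$$\mathbb E\sum_i\big[g_i(X)^2-2v\,\partial_ig_i(X)-h_i^2X_i^2+2vh_i\big]\le6144A^2\,\mathbb E\Lambda(\mathcal F,F)+128\,n\,\mathbb E\,d(v,1).\tag{4.4}$$

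**Proof.** For $i\in T$ and $S\subset T\setminus\{i\}$, apply Lemma 4.3 to the conditional law of $(X_i,h_i,v)$ given $X_S:=(X_j)_{j\in S}$. This yields functions $g_{i,S}$ and $\phi_{i,S}$ of $(x_i,x_S)$. They are jointly measurable, being defined explicitly through conditional moments and probabilities.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and independent of $(X,F,v)$. Put $S(t):=\{j:U_j<t\}$ and $S_i:=S(U_i)$. Define
$$g_i:=\sum_{S\subset T\setminus\{i\}}\mathbb E\big[3U_i^2\,1\{S_i=S\}\big]\,g_{i,S}.$$
This is a convex combination of the $g_{i,S}$, and we take for $\partial_ig_i$ the same combination of their derivatives. Further let
$$\alpha_i:=\phi_{i,S_i}(X)-\mathbb E[\phi_{i,S_i}(X)\mid U,X_{S_i}],\qquad\beta_i:=\mathbb E[\theta(X_i)\mid U,X_{S_i}]-\theta(X_i).$$
By convexity of the square and Lemma 4.3, the left side of (4.4) is at most
$$\mathbb E\sum_i3U_i^2\big[2\alpha_iF_i+\beta_i(1-F_i)^2\big]-\frac1{16}\,\mathbb E\sum_i3U_i^2\,\mathrm{Var}(F_i\mid U,X_{S_i})+128\,n\,\mathbb E\,d(v,1).\tag{4.5}$$

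For $0<t<1$ define
$$M(t):=\mathbb E\sum_{i\notin S(t)}\big[2\alpha_iF_i+\beta_i(1-F_i)^2\big],\qquad D(t):=\mathbb E\sum_{i\in T}\mathrm{Var}(F_i\mid U,X_{S(t)}).$$
Since $3U_i^2=\int_0^16t\,1\{i\notin S(t)\}\,dt$, the first expectation in (4.5) equals $\int_0^16tM(t)\,dt$. Given $U_i=t$, the set $S_i$ has the unconditional law of $S(t)\setminus\{i\}$. Expected conditional variances decrease under further conditioning, so the second expectation in (4.5) is at least $\int_0^13t^2D(t)\,dt$. The first two terms of (4.5) are thus bounded by
$$\int_0^16t\Big(M(t)-\frac t{32}D(t)\Big)dt.\tag{4.6}$$

Fix $t$. Using independent randomization, draw $F'$ from the conditional law of $F$ given $(U,X_{S(t)})$. Then $F'$ has the same law as $F$, and $\mathbb E\|F-F'\|^2=2D(t)$.

Condition on $(U,X_{S(t)},F')$ and order the indices by increasing $U_i$. For $i\notin S(t)$ we have $S(t)\subset S_i$, so conditioning on $F'$ does not alter the law of $X_i$ given $(U,X_{S_i})$. Hence the sequences
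$$\bar\alpha_i:=\alpha_i1\{i\notin S(t)\},\qquad\bar\beta_i:=\beta_i1\{i\notin S(t)\}$$
satisfy (a) and (b) of Lemma 4.2, respectively. In particular they are conditionally centered. For $0<\gamma\le1$ it follows that
$$\begin{aligned}M(t)-4\gamma D(t)&=\mathbb E\Big(\sum_i2\bar\alpha_i(F_i-F_i')-\gamma\|F-F'\|^2\Big)\\&\quad+\mathbb E\Big(\sum_i\bar\beta_i[(1-F_i)^2-(1-F_i')^2]-\gamma\|F-F'\|^2\Big)\\&\le\frac{8A^2}\gamma\,\mathbb E\Lambda(\mathcal F,F').\end{aligned}$$
With $\gamma=t/128$, the integrand in (4.6) is at most $6144A^2\,\mathbb E\Lambda(\mathcal F,F)$ for every $t$. □

### 4.2 Proofs for Section 2

We use Dudley's inequality in the following form (see Pollard 1990, Section 3). If $\mathcal U\subset\mathbf R^T$ contains 0, lies in the centered ball of radius $r$, and has Euclidean covering numbers $N_2(z,\mathcal U)$, then for independent random signs $\epsilon_i$,
$$\Big(\mathbb E\sup_{u\in\mathcal U}\langle\epsilon,u\rangle^2\Big)^{1/2}\le C\int_0^r\sqrt{\log N_2(z,\mathcal U)}\,dz.\tag{4.7}$$

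**Proof of (2.1).** The first bound follows from $\langle W,u\rangle-\|u\|^2\le\|W\|^2/4$ and $\mathbb EW_i^2=2$. For the second, drop the quadratic term, symmetrize, and apply (4.7) conditionally on $W$, using the measure $Q$ proportional to $W^2$. This gives
$$\Lambda(\mathcal F,f_o)\le2\,\mathbb E\sup_f\langle\epsilon,W(f-f_o)\rangle\le CJ(\mathcal F)\,\mathbb E\|W\|.\qquad\square$$

**Proof of Theorem 2.1.** For $\vartheta=(\xi,v,f)\in\mathbf R^T\times(0,\infty)\times\mathcal F$ and measurable $\delta$, put
$$r_\vartheta(\delta):=\mathbb E\|\delta(\xi+\sqrt vZ)-\xi\|^2-nR(f,\xi,v)-6144A^2\Lambda(\mathcal F,f)-128\,n\,d(v,1).$$
Let $\vartheta$ be drawn from a finitely supported prior, let $X=\xi+\sqrt vZ$, and take $g$ from Lemma 4.4. Stein's identity gives, conditionally on $\vartheta$,
$$\mathbb E\|X-g(X)-\xi\|^2=nv+\mathbb E\sum_i[g_i(X)^2-2v\,\partial_ig_i(X)].$$
The same formula for the map $x\mapsto(1-f)x$ represents $nR(f,\xi,v)$. So (4.4) says that $\delta(x)=x-g(x)$ makes the prior mean of $r_\vartheta(\delta)$ nonpositive.

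Each $r_\vartheta$ is convex in $\delta$. By the separating hyperplane theorem, for every finite set $\Theta_o$ of parameters and every $\varepsilon>0$ there is therefore a $\delta$ with $\max_{\vartheta\in\Theta_o}r_\vartheta(\delta)\le\varepsilon$.

Consider the sets $\{\delta:r_\vartheta(\delta)\le\varepsilon\}$ in the Hilbert space of $\mathbf R^T$-valued functions that are square integrable under $\mathcal N(0,I)$. They are convex. They are closed by Fatou's lemma, since all the normal laws involved have the same null sets. Hence they are weakly closed. Those with $\vartheta=(0,1,f)$ are bounded and thus weakly compact. Adding such a parameter to $\Theta_o$ shows that the family has the finite intersection property. Consequently some $\delta$ satisfies $r_\vartheta(\delta)\le0$ for all $\vartheta$.

Now condition on $\hat\sigma$ and use $\vartheta=(\xi/\hat\sigma,\sigma^2/\hat\sigma^2,f)$. By homogeneity,
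$$\mathbb E\big(\mathrm{ave}[(\hat\xi-\xi)^2]\bigm|\hat\sigma\big)\le R(f,\xi,\sigma^2)+C\hat\sigma^2\Lambda(\mathcal F,f)/n+128\,d(\hat\sigma^2,\sigma^2).$$
Finally, $\hat\sigma^2\le3\sigma^2+d(\hat\sigma^2,\sigma^2)$ and $\Lambda(\mathcal F,f)\le n/2$. □

**Proof of Theorem 2.2.** We may assume $\sigma=1$. Write $\lambda=\lambda(\mathcal F)$, and note that $V$ is locally Lipschitz with $-\|x\|^2\le V(x)\le2n$.

Let $\psi\in C_c^\infty$ with $\int\psi^2=1$, and let $X$ have density $\psi^2$. Let $V_k$ be defined like $V$, with $\mathcal F$ replaced by the first $k$ elements of a dense sequence, and let $F$ be the first maximizer in $V_k(X)$. Lemma 4.4 with $v=1$ provides a $g$ with
$$\mathbb EV_k(X)+\mathbb E\big[\|g(X)\|^2-2\,\mathrm{div}\,g(X)\big]\le C\Lambda(\mathcal F).$$
By integration by parts, the second expectation equals
$$\int\big(\|\psi g\|^2+4\langle\psi g,\nabla\psi\rangle\big)\ge-4\int\|\nabla\psi\|^2.$$
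Since $V_k\uparrow V$, we conclude that $\lambda\le C\Lambda(\mathcal F)$.

The positive solution is obtained in the standard way. On the centered ball of radius $k$, the operator $4\Delta+V$ has a largest Dirichlet eigenvalue $\lambda_k$ with a positive eigenfunction, which we normalize to equal 1 at the origin. By the variational formula, $\lambda_k\uparrow\lambda$. Harnack's inequality bounds these eigenfunctions above and away from zero on compact sets. The interior Schauder estimates then give a subsequence converging locally in $C^2$ to a positive solution (Gilbarg and Trudinger 1983, Theorems 8.38, 8.20 and 6.2).

Let $\psi$ be any positive solution and put $g:=-2\nabla\log\psi$. Then
$$\|g\|^2-2\,\mathrm{div}\,g=4\Delta\psi/\psi=\lambda-V.$$
Let $X=\xi+Z$. Choose $\chi_k\in C_c^\infty$ with values in $[0,1]$, equal to 1 on the ball of radius $k$, and with $\|\nabla\chi_k\|\le1/k$. Stein's identity for $\chi_k^2g$ yields, with all functions evaluated at $X$,
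$$\mathbb E\big[\chi_k^2(\|g\|^2-2\langle Z,g\rangle)\big]=\mathbb E[\chi_k^2(\lambda-V)]-4\,\mathbb E[\chi_k\langle\nabla\chi_k,g\rangle].\tag{4.8}$$
Hence $y_k:=(\mathbb E\chi_k^2\|g\|^2)^{1/2}$ satisfies $y_k^2\le(2\sqrt n+4)y_k+\mathbb E|\lambda-V|$. By Fatou's lemma, $\mathbb E\|g\|^2<\infty$. Letting $k\to\infty$ in (4.8) gives
$$\mathbb E\|Z-g(X)\|^2=n+\lambda-\mathbb EV(X),$$
which is the asserted identity. The regret bound follows from $\mathbb E\hat R_C(\hat f)\le\min_f\mathbb E\hat R_C(f)=\min_fR(f,\xi,1)$. □

**Proofs for the examples.** Since $\mathbb EW_i^4=60$, we have $\mathbb E\langle W,u\rangle^4\le60\|u\|^4$. Hölder's inequality then gives $\mathbb E|\langle W,u\rangle|\ge\|u\|/3$. Let $B_1,\dots,B_k$ be disjoint nonempty subsets of $T$. Choosing the signs below to match those of $\langle W,1_{B_j}\rangle$ shows that
$$\Lambda(\mathcal F)\ge\frac k{36}\quad\text{if }\mathcal F\text{ contains }f_o\text{ and all functions }f_o+\sum_{j=1}^k\pm\frac{1_{B_j}}{6\sqrt{\#B_j}}.\tag{4.9}$$
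For the upper bounds fix $s$ and $f_o$, and put $\mathcal U:=s(\mathcal F-f_o)\subset[-1,1]^T$.

*Example 1.* We have $\mathbb Ee^{yW_1}\le e^{2y^2}$ for $|y|\le1/4$. So $\mathbb E\exp[(\langle W,u\rangle-\|u\|^2)/4]\le1$ for $u\in\mathcal U$, and Jensen's inequality gives the first claim. If $\Pi$ is the projection onto the span of $\mathcal U$, then $\langle W,u\rangle-\|u\|^2\le\|\Pi W\|^2/4$, which has mean $p/2$. The lower bound is (4.9) with $f_o=1/2$.

*Example 2.* Treat $\{u\in\mathcal U:u\ge0\}$ and $\{u\in\mathcal U:u\le0\}$ separately. On either chain, $\|u-u'\|^2\le\big|\|u\|^2-\|u'\|^2\big|$. Indexed by $\tau=\|u\|^2$, the process $\langle W,u\rangle$ thus has increments with fourth moment at most $60|\tau-\tau'|^2$. Chaining in $L^4$ (van der Vaart and Wellner 1996, Corollary 2.2.5) gives $\mathbb E\sup_{\tau\le r}\langle W,u\rangle^4\le Cr^2$. The range $\tau\le1$ therefore contributes at most $C$. Since $(y-b)^+\le y^4/b^3$ for $b>0$, the range $2^j<\tau\le2^{j+1}$ contributes at most $C2^{-j}$. Now sum over $j\ge0$.

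*Example 3.* The set $\mathcal U$ obeys the same entropy bound as $\mathcal F$. Let $Y_r:=\sup\{\langle W,u\rangle:u\in\mathcal U,\|u\|\le r\}$ and $B_y:=\{i:|W_i|>y\}$. Symmetrize and write $|W|=\int_0^\infty1_{B_y}\,dy$. Then apply Minkowski's inequality, and (4.7) conditionally on $W$ with $Q$ uniform on $B_y$. This gives
$$(\mathbb EY_r^2)^{1/2}\le C_\alpha K^{1/2}r^{1-\alpha/2}\int_0^\infty\big[\mathbb E(\#B_y)^{\alpha/2}\big]^{1/2}dy\le C_\alpha K^{1/2}n^{\alpha/4}r^{1-\alpha/2},$$
because $\mathbb E(\#B_y)^{\alpha/2}\le(n\,\mathbb P\{|W_1|>y\})^{\alpha/2}$. Define $r_o$ by $r_o^{2+\alpha}=Kn^{\alpha/2}$. Using $(y-b)^+\le y^2/(4b)$,
$$\mathbb E\sup_{u\in\mathcal U}(\langle W,u\rangle-\|u\|^2)\le\mathbb EY_{r_o}+\sum_{j\ge1}\mathbb E\big(Y_{2^jr_o}-4^{j-1}r_o^2\big)^+\le C_\alpha r_o^2\sum_{j\ge0}2^{-j\alpha}.$$

*Examples 4 and 5.* In their Examples 4 and 5, Beran and Dümbgen show that $\log N(u,\mathcal F)$ is at most $CN_\preceq/u$ and $C(M+1)/u$, respectively. The upper bounds thus follow from Example 3.

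For a quasi-order, Dilworth's theorem provides $N_\preceq$ pairwise incomparable equivalence classes $B_j$. Apply (4.9) with $f_o$ equal to $1/2$ on these classes, to 1 at points strictly below one of them, and to 0 elsewhere.

For bounded variation, take $f_o=1/2$ and $k=\lfloor M^{2/3}n^{1/3}\rfloor$ consecutive blocks of length $\lfloor n/k\rfloor\ge n/(2k)$, starting at 1. The functions in (4.9) have variation at most $(k/3)\sqrt{2k/n}\le M$. □

### 4.3 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\sigma=1$. Fix $f_1\in\mathcal F$ and put $f_o:=f_1/2+1/4\in\mathcal F$ and $h_o:=1-f_o$. Both functions take values in $[1/4,3/4]$. Let the $\xi_i$ be independent and normal with mean zero and variances $f_{o,i}/h_{o,i}\le3$. The Bayes estimator is $f_oX$. So the prior mean of $n\,\mathrm{Reg}(\hat\xi,\xi,1)$ is at least
$$n\,\mathbb E[R(f_o,\xi,1)-R(f_o+u,\xi,1)]\tag{4.10}$$
for any $u=u(\xi)$ with $f_o+u\in\mathcal F$.

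Write $\xi^2=(f_o/h_o)(1+W')$, where $W'$ has the law of $W$. Let $u^*$ be the Euclidean projection of $W'/2$ onto $\mathcal F-f_1$, so that
$$\mathbb E[\langle W',u^*\rangle-\|u^*\|^2]=\Lambda(\mathcal F,f_1).$$
Take $u:=u^*/16$. Then $f_o+u$ is the midpoint of $f_1+u^*/8$ and the constant $1/2$, and hence belongs to $\mathcal F$. Expanding the squares shows that (4.10) equals
$$\mathbb E\sum_i\big[W_i'q_i(u_i)-u_i^2/h_{o,i}\big],\qquad q_i(y):=2f_{o,i}\,y-(f_{o,i}/h_{o,i})\,y^2 .$$

For $|y|\le1/16$ we have $q_i'(y)=2f_{o,i}(1-y/h_{o,i})\ge1/4$. Projection onto a convex set is a monotone map, so $u_i$ is nondecreasing in $W_i'$ when the other coordinates are fixed. The same is then true of $q_i(u_i)-u_i/4$. Chebyshev's association inequality yields $\mathbb E[W_i'q_i(u_i)]\ge\mathbb E[W_i'u_i]/4$. Therefore (4.10) is at least
$$\mathbb E\big[\tfrac14\langle W',u\rangle-4\|u\|^2\big]=\Lambda(\mathcal F,f_1)/64 .$$
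Taking the supremum over $f_1$ proves the first assertion.

For the second, we may assume that $\hat\xi$ takes values in the ball $\{\xi:\|\xi\|^2\le K_on\}$, since projecting onto it does not increase the loss at its points. Outside the ball, $n\,\mathrm{Reg}\le4\|\xi\|^2$. The exterior therefore contributes at most $12\,\mathbb E[\chi_n^2\,1\{\chi_n^2>K_on/3\}]$ to the prior mean. By the exponential tail bound for $\chi^2_n$, this tends to zero as $K_o\to\infty$, uniformly in $n$. By (4.9) with one block, $\Lambda(\mathcal F)\ge1/36$. So a universal $K_o$ makes the contribution at most $\Lambda(\mathcal F)/128$. □

**Proof of Theorem 3.2.** The upper bound follows from Theorem 2.1 and $\mathbb E\,d(\hat\sigma^2,\sigma^2)\le2\sigma^2/m$. For fixed $\sigma$, the variable $\hat\sigma^2$ is an independent randomization, so Theorem 3.1 gives the lower bound $\Lambda(\mathcal F)/(64n)$.

It remains to obtain $c/m$. For $j=0,1$, let $\sigma_j^2:=1+jm^{-1/2}$ and $\xi\sim\mathcal N(0,(3-\sigma_j^2)I)$. In both models $X$ has law $\mathcal N(0,3I)$ and is independent of $\hat\sigma^2$. The posterior mean is $c_jX$, where the constant $c_j:=1-\sigma_j^2/3$ belongs to $\mathcal F$. Hence the mean regret in model $j$ is at least $\mathbb E_j\,\mathrm{ave}[(\hat\xi-c_jX)^2]$.

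The Kullback–Leibler divergence of the law of $\hat\sigma^2$ in model 1 from that in model 0 is
$$\tfrac m2\big[m^{-1/2}-\log(1+m^{-1/2})\big]\le\tfrac14 .$$
So their total variation distance is at most $1/2$. The two mean regrets therefore add up to at least
$$\tfrac12\cdot\tfrac12(c_0-c_1)^2\,\mathbb E\,\mathrm{ave}(X^2)=\frac1{12m}.$$
As $\sigma_j^2\le2$, the minimax value is at least $1/(48m)$. □

**Proof of Theorem 3.3.** Let $\sigma=1$, let $k$ be the largest even integer not exceeding $n^{1/3}$, and put
$$B:=\{1,\dots,k\},\qquad\tau:=\sqrt{2n/k},\qquad\eta:=1/(8\tau).$$
Then $k\eta\le1/8$. Let $h_o$ equal $1/4$ on $B$ and $1/2$ elsewhere. Let $\mathcal U$ be the set of functions $u$ that vanish off $B$ and satisfy $\sum_iu_i=0$ and $|u_i|\le\eta$. Define $\mathcal F:=1-\mathcal H$, where $\mathcal H$ is the convex hull of $h_o+\mathcal U$ and the constants 0 and 1. This class satisfies (1.2).

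Any difference of two elements of $\mathcal F$ is the orthogonal sum of an element of $\mathrm{span}(1_B,1_{T\setminus B})$ and an element of $2\,\mathcal U$. Hence $\Lambda(\mathcal F)\le1+2k\eta\,\mathbb E|W_1|\le2$.

Let the $\xi_i$ be independent $\mathcal N(\tau,1)$ variables on $B$, and zero elsewhere. Then $\mu:=X-\mathbb E(\xi\mid X)$ equals $(X-\tau)/2$ on $B$ and $X$ elsewhere. Up to a term free of $h$, the posterior mean of $\|(1-h)X-\xi\|^2$ is the convex function $\|hX-\mu\|^2$. Its gradient $G$ at $h_o$ is given by
$$G_i=\tfrac12[\tau^2-(X_i-\tau)^2]\quad(i\in B),\qquad G_i=-X_i^2\quad(i\notin B).$$
Thus, with $f_o:=1-h_o$, every choice $\check f\in\mathcal F$ satisfies
$$\mathbb E\|\check fX-\xi\|^2\ge n\,\mathbb ER(f_o,\xi,1)+\mathbb E\min_{h\in\mathcal H}\langle G,h-h_o\rangle .$$
The minimum is attained at 0, at 1, or on $h_o+\mathcal U$.

The $G_i$ are independent with variance 2. Their means add up to $n-k$ on $B$ and to $-(n-k)$ off $B$. So for $h=0$ and for $h=1$, the variable $\langle G,h-h_o\rangle$ has mean $(n-k)/4$ and variance at most $2n$. A variable $Y$ with positive mean satisfies $\mathbb EY^-\le\mathrm{Var}(Y)/(4\,\mathbb EY)$, so each of these two negative parts has mean at most 4. For $u\in\mathcal U$,
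$$\langle G,u\rangle\ge-\frac\eta2\sum_{i\in B}(X_i-\tau)^2,$$
and the right side has mean $-k\eta\ge-1$. Altogether,
$$\mathbb E\|\check fX-\xi\|^2\ge n\,\mathbb ER(f_o,\xi,1)-9.\tag{4.11}$$

On the other hand, for $u\in\mathcal U$,
$$n[R(f_o-u,\xi,1)-R(f_o,\xi,1)]=\tfrac12\sum_iu_i\xi_i^2+\sum_iu_i^2(1+\xi_i^2).$$
Choose $u_{2j}=-u_{2j-1}=\eta\,\mathrm{sign}(\xi_{2j-1}^2-\xi_{2j}^2)$ for $j\le k/2$. Since $\xi_1-\xi_2$ and $\xi_1+\xi_2$ are independent,
$$\mathbb E|\xi_1^2-\xi_2^2|=\mathbb E|\xi_1-\xi_2|\;\mathbb E|\xi_1+\xi_2|\ge2\tau .$$
It follows that
$$n\,\mathbb E\Big[\min_{f\in\mathcal F}R(f,\xi,1)-R(f_o,\xi,1)\Big]\le-\frac{k\eta\tau}2+k\eta^2(\tau^2+2)\le-\frac k{32}.$$
With (4.11), the prior mean of $n\,\mathrm{Reg}(\check fX,\xi,1)$ is at least $k/32-9$.

Finally, $\|\check fX-\xi\|^2\le\|Z\|^2+\|\xi\|^2$, and $\|\xi\|\le\sqrt{2n}+\|\xi-\tau1_B\|$ with $\|\xi-\tau1_B\|^2\sim\chi^2_k$. The event $\|\xi\|^2>3n$ thus contributes $o(1)$ to that prior mean, uniformly in $\check f$. Since $k/32-9-o(1)\ge n^{1/3}/40$ for large $n$, the lower bound follows. The last assertion is a case of Theorem 2.2. □
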